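# Scheduling computations with synchronization overheads logarithmic in the span

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low Cost Work Stealing algorithm of Rito and Paulino executes a computation with work $T_1$ and span $T_\infty$ on $P$ processors in expected time $O(T_1/P+T_\infty)$, using $O(PT_\infty)$ synchronization operations. We study how far the dependence on the span can be reduced. Let $F$ be the largest number of forks on a path, and let $\Lambda=\log(2+T_\infty/F)$.

On lock-step processors, a backoff rule that needs no advance knowledge of the computation keeps the time bound and lowers the expected number of synchronizations to $O(PF\Lambda)$.

We then show that the optimum depends on the coefficient of the span in the time bound. Suppose a scheduler must finish in expected time $O(T_1/P+F)+cT_\infty$, where $k<c<k+1$ for an integer $k\ge1$. The optimal worst-case number of synchronizations is then
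$$\Theta\big(PF\Lambda^{1/k}\big),$$
provided $T_\infty\ge CF$, $P\ge C\log\Lambda$ and $F\ge C\Lambda^{1-1/k}\log(P\Lambda)$ for a constant $C$. The lower bound holds for all randomized online schedulers, on fork-join computations, even if one operation can transfer any amount of work. For $k\ge2$, the matching scheduler is centralized and is given upper bounds on $F$ and $T_\infty$.

## 1 Introduction

Work Stealing executes a multithreaded computation in expected time $O(T_1/P+T_\infty)$ [2, 4]. Its classical implementations keep ready threads in concurrent deques, so processors pay for synchronization even when they work locally. Rito and Paulino [10] removed this cost. In their Low Cost Work Stealing algorithm a thread stays private until a thief asks for work, and the expected number of Compare-And-Swap (CAS) and Memory Fence instructions is $O(PT_\infty)$.

This bound no longer counts every instruction of the computation, but it still counts every instruction of the critical path. Most of those instructions create no parallelism. If each sequential strand of a program is made a thousand times longer, the bound grows about a thousandfold, although the program has the same threads. The experiments in [10] mention a parameter that does not behave this way: the *fork-span*, which we define as the largest number $F$ of forks on a path. Can $F$ replace $T_\infty$ in the synchronization bound?

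We show that it nearly can, and we identify the factor that remains. That factor comes from not knowing the span in advance. While a long sequential strand is running, the span is evidently large, and fine-grained work elsewhere can wait. If the strand then ends, the postponed work may cost a further $T_\infty$ steps. The coefficient of $T_\infty$ limits how often a scheduler can make this mistake, and so the optimal overhead drops each time the coefficient passes an integer.

### 1.1 Related work

Blumofe and Leiserson [4] and Arora *et al.* [2] prove the $O(PT_\infty)$ bound on steal attempts. Gu *et al.* [8] give a proof by a union bound over paths, an idea that we reuse. Rito and Paulino [10] extend the bound to all of the scheduler's synchronization, and Custódio *et al.* [6] evaluate that algorithm experimentally. The tightness argument of [10] combines the number of steal attempts with a result of Attiya *et al.* [3]. It concerns that algorithm only.

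Wu and Kung [12] prove upper and lower bounds, in terms of height, on the number of nodes that move between processors when an unknown tree is divided almost evenly. Their measure charges for each node moved, and does not separate the height from the fork-span.

Leiserson *et al.* [9] allow arbitrary task durations. They show that the maximum number of successful steals on a complete binary tree of height $F$ is $\sum_{i=1}^{P-1}\binom Fi$. This is independent of the span, but exponential in $F$ when $P\ge F$.

Acar *et al.* [1] is the closest precedent for our upper bounds. They call $F$ the branching depth, and show that a fixed communication delay $\delta$ contributes a term $O(\delta F)$ to the execution time. This suggests a delay of about $T_\infty/F$ when the span is known. We are concerned with the case where it is not.

Backoff is common in implementations of Work Stealing (see, e.g., [11]). Our time bounds build on Graham's critical-path argument [7], and geometrically increasing guesses are a standard device in online algorithms [5].

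### 1.2 Contributions

1. We present *Patient Work Stealing*, a decentralized variant of Low Cost Work Stealing for lock-step processors. It runs in expected time $O(T_1/P+T_\infty)$ and uses $O(PF\Lambda)$ synchronization operations in expectation, failed steal attempts included (Theorem 3.4). This is always $O(PT_\infty)$.

2. We prove that every online scheduler with span coefficient $c<k+1$ needs $\Omega(PF\Lambda^{1/k})$ synchronizations, in the range given in the abstract (Theorem 3.12). For $c>k$, a centralized scheduler that is given bounds on $F$ and $T_\infty$ matches this (Theorem 3.8).

3. We determine when the span can be removed altogether, assuming $P\ge C\log F$ and $F\ge C\log P$ (Corollary 3.13). For $c<2$, doing so costs $2^{\Omega(\min\{P,F\})}$ synchronizations. For $k<c<k+1$ with $k\ge2$, it costs $PF^{1+1/(k-1)}$ up to logarithmic factors.

In particular, no online scheduler with expected time $O(T_1/P+T_\infty)$ uses only $O(PF)$ synchronizations.

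### 1.3 Preliminaries

As in [2, 10], a computation is a dag of unit-time nodes with one root, one sink and out-degree at most two. It has $T_1$ nodes, and a longest path has $T_\infty$ nodes. A *fork* is a node of out-degree two. Logarithms are in base two.

At each step, every processor executes at most one ready node. A node is *enabled* by its last predecessor to be executed, called its *designated parent*; the scheduler breaks ties. These edges form the *enabling tree*. The *enabling path* of $v$ is the path from the root to $v$ in that tree. The *level* $f(v)$ is the number of forks strictly before $v$ on this path.

A scheduler is *online* if its actions depend only on $P$, its random bits, and what has been revealed so far. The revealed information consists of the executed and ready nodes, the edges among them, and the out-degrees of the executed nodes.

Our lower bound uses a single rule about synchronization.

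> If processor $q$ executes at step $t$ a node that another processor enabled at step $t'$, then $q$ synchronizes at some step in $(t',t]$.

A synchronization takes no time, and may fetch any number of nodes from any number of processors. As in [10], detecting that a node has become ready is not charged to the scheduler. Our upper bounds also count the operations that expose work.

For $F\ge2$, let $\mathcal G(F,T)$ be the class of dags with fork-span at most $F$ and span at most $T$, where $T=\infty$ is allowed. When discussing this class we write $\Lambda=\log(2+T/F)$. Fix any constant $a\ge6$. A scheduler is *$c$-efficient* on the class if, on each of its dags, the expected execution time is at most
$$a\,(T_1/P+F)+c\,T_\infty .$$
Let $S_c(P,F,T)$ be the infimum, over $c$-efficient online schedulers, of the worst-case expected number of synchronizations on $\mathcal G(F,T)$. These schedulers may know $F$ and $T$. Hidden constants may depend on $a$, $c$ and $k$.

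Both of our schedulers use deques in the usual way. A processor continues with a node it has just enabled, and pushes the second one, if any, onto the bottom of its deque. If it enables no node, it pops from the bottom. It takes work from elsewhere only when its deque is empty, and all other removals occur at the top. The Structural Lemma ([2, Lemma 3]; see also the appendix of [10]) therefore applies.

**Lemma 1.1.** *The designated parents of the nodes in a deque are distinct forks. Read from top to bottom, each is an ancestor of the next in the enabling tree.*

Thus, if $v$ is in a deque, then $v$ and all nodes above it were pushed by forks on the enabling path of $v$. Nodes pushed by distinct forks of one enabling path have distinct levels. In particular, the topmost node of a deque has the least level in it.

## 2 Patient Work Stealing

### 2.1 The Patient Work Stealing Algorithm

Each processor owns a flag *targeted* and a constant-time split deque, as specified in [10]. The deque has a public part on top and a private part below.

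- The methods *push* and *pop* act on the private part and need no synchronization.
- The method *updateBottom* exposes the topmost private node.
- The method *popBottom* lets the owner take the bottommost public node when the private part is empty.
- The method *popTop* lets a thief take the topmost public node. It aborts only if a concurrent call removes a topmost node.

The last three methods use $O(1)$ CAS and Memory Fence instructions each.

Fix $0<\varepsilon\le1/8$. Every node carries its level. A shared variable $\Phi$, initially 1, estimates the fork-span. Each processor also has private counters *idle* and *next*, initially 0 and 1. A step has three phases.

1. **Work.** Each processor with an assigned node executes it, and takes its next node from those enabled or from its own deque. If it enabled a node of level greater than the last value $\Phi$ it read, it writes $2\Phi$ to the shared variable.

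2. **Steal.** Each processor reads $\Phi$, and resets its counters if the value has changed. A processor with no assigned node is *idle* at this step, and increments *idle*. If now $\mathit{idle}=\mathit{next}$, it sets
$$\mathit{next}\leftarrow\mathit{next}+\lceil\varepsilon^2\,\mathit{next}/\Phi\rceil$$
and makes a steal attempt. That is, it calls *popTop* on a uniformly random victim, and sets the victim's flag if the public part was empty.

3. **Expose.** Each processor whose flag is set calls *updateBottom* and clears the flag.

The backoff is very slow, and a successful steal does not reset it.

Processors execute the phases in lock-step. In the synchronous model of [10], this is obtained by padding each phase to a fixed number of instructions. As with the flags in [10], reading $\Phi$ is not counted as synchronization. Its value changes only $O(\log F)$ times.

### 2.2 A Centralized Scheduler

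The second scheduler is given $F$ and constants $c>k\ge1$. Put $N=F+1$, and fix an integer $K>3k+2$ with $k\le c\,(1-(3k+2)/K)$. The scheduler has two integer parameters, $1\le x\le N$ and $\rho\ge1$, which satisfy $x\rho^{k-1}\ge N$. It comes in a *timed* and an *eager* version. Its bookkeeping is not charged.

Deques are private, and exposed nodes are kept in a common *pool*. Let $\mu_t$ be the least level of a node ready at step $t$. This quantity never decreases. The *clock* is the number of idle processor-steps so far, divided by $P$. Step $t$ proceeds as follows.

1. Processors without an assigned node pop their own deques. Those that fail take nodes from the pool, while it is nonempty. In the eager version, those still without work steal topmost deque nodes of level less than $\mu_t+x$, while there are any. The remaining processors are idle.

2. The assigned nodes are executed, and the enabled nodes are assigned or pushed.

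3. A *round* takes place if some processor was idle and the clock has advanced by at least $\tau_t$ since the last round (or since the start). In a round, the topmost node of every nonempty deque moves to the pool.

It remains to define $\tau_t$. *Epoch* 0 consists of the steps that start with the clock below $KN$, and there $\tau_t=1$. Epoch $m\ge1$ consists of the steps that start with the clock in $[K^mN,K^{m+1}N)$. For such a step $t$, let $\Delta_t$ be the increase of $\mu$ since the first step of epoch $m-1$, and set
$$\tau_t=\frac{K^{m-1}N}{\nu_t},\qquad
\nu_t=\begin{cases}\max\{x,\rho\Delta_t\}&\text{in the timed version,}\\ \rho\Delta_t&\text{in the eager version.}\end{cases}$$
If $\nu_t=0$, then $\tau_t=\infty$. Informally, each level that has recently been finished pays for $\Theta(\rho)$ further rounds.

## 3 Analysis

We first bound the overheads of the two schedulers, and then turn to the lower bound. The lemmas of this section are proved in the appendix.

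### 3.1 Bounds for Patient Work Stealing

In this subsection $F$ is the fork-span of the computation, or 1 if there are no forks. During a steal phase, all ready nodes have level at most $\Phi$, and $\Phi\le2F$. *Stage $\Phi$* consists of the steps whose steal phase uses that value, leaving out the final step of the execution. The values of $\Phi$ sum to at most $4F$.

At the start of each such steal phase, exactly one node on the enabling path of the sink is ready. Call the step *running* if this node is assigned, and *waiting* if it is in a deque. There are at most $T_\infty$ running steps. The pushed nodes of the path have distinct positive levels. Hence the waiting steps of stage $\Phi$ form at most $\Phi$ intervals, and its running steps form at most $\Phi+1$ intervals.

Let $A_\Phi$ be the number of steal attempts in the waiting steps of stage $\Phi$, and let $Z=\max_\Phi A_\Phi/(P\Phi)$.

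**Lemma 3.1.** *$E[e^{Z/8}]$ is bounded by an absolute constant.*

**Lemma 3.2.** *The execution time is at most*
$$1+\frac{T_1}{(1-\varepsilon)P}+\Big(T_\infty+\frac{8F}{\varepsilon^2}\Big)e^{\varepsilon Z+\varepsilon^2}.$$

**Lemma 3.3.** *The number of steal attempts in running steps is $O(\varepsilon^{-2}PF\log(2+T_\infty/F))$.*

**Theorem 3.4.** *On $P$ lock-step processors, Patient Work Stealing executes any computation in an expected number of steps at most*
$$(1+O(\varepsilon))(T_1/P+T_\infty)+O(F/\varepsilon^2).$$
*The expected number of steal attempts, notifications, CAS instructions and Memory Fences is*
$$O\big(\varepsilon^{-2}PF\log(2+T_\infty/F)\big).$$

*Proof.* By Jensen's inequality and Lemma 3.1, $E[e^{\varepsilon Z}]\le E[e^{Z/8}]^{8\varepsilon}=1+O(\varepsilon)$. Lemma 3.2 now gives the time bound.

Waiting steps contain at most $4PFZ$ attempts, and Lemma 3.3 bounds the others. Each notification and each call to *updateBottom* can be charged to an attempt. A call to *popBottom* either returns an exposed node or leaves its caller without work. The latter happens at most once per successful steal, plus once for the root. Finally, there are $O(P\log 2F)$ writes to $\Phi$. ∎

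### 3.2 Bounds for the centralized scheduler

The following lemma bounds the idle time needed to finish the $y$ lowest levels.

**Lemma 3.5.** *Let $s$ be a step and $y\ge1$ an integer. Let $s'$ be the last step that executes a node of level less than $\mu_s+y$. If $\tau_t\le\tau$ throughout $[s,s']$, then the clock advances by at most $T_\infty+2y\tau+y$ during these steps. In the eager version with $y\le x$, it advances by at most $T_\infty$, whatever the values $\tau_t$.*

We apply it $k$ times, to finish first $x$ levels, then $x\rho$ levels, and so on.

**Lemma 3.6.** *Both versions finish within $T_1/P+cT_\infty+3N$ steps, and have $O(\log(2+T_\infty/F))$ epochs.*

**Lemma 3.7.** *On $\mathcal G(F,T)$, the timed version uses $O(P(\rho F+x\Lambda))$ synchronizations, and the eager version uses $O(PF(\rho+4^x))$.*

**Theorem 3.8.** *Let $c>k$ for an integer $k\ge1$. Then $S_c(P,F,T)=O(PF\Lambda^{1/k})$. If $k\ge2$, then also*
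$$S_c(P,F,\infty)=O\big(PF\,(F/\log F)^{1/(k-1)}\big).$$

*Proof.* Both versions are $c$-efficient by Lemma 3.6.

For the second bound, use the eager version with $x=\lceil(\log N)/(2k)\rceil$ and $\rho=\lceil(N/x)^{1/(k-1)}\rceil$. Then $4^x\le4N^{1/k}=O(\rho)$, and Lemma 3.7 applies.

For the first bound, the timed version with $\rho=\lceil\Lambda^{1/k}\rceil$ and $x=\lceil N/\rho^{k-1}\rceil$ uses $O(P(F\Lambda^{1/k}+\Lambda))$ synchronizations. This suffices unless $k\ge2$ and $\Lambda>F^{k/(k-1)}$. In that case the second bound implies the first. ∎

### 3.3 A lower bound for all online schedulers

Fix an integer $k\ge1$ and a constant $0<c<k+1$. Choose a power of one half $\delta\le1/(4k)$ such that
$$13a\delta+c(1+5\delta)<(1-k\delta)(1-3\delta)(k+1),\tag{1}$$
and a constant $w=2^g\ge2k/\delta$. Let $\rho=2^h$ for an integer $h\ge1$, and assume that
$$P\ge C_0\log\rho,\qquad F\ge C_0\,\rho^{k-1}\log(P\rho),\qquad T\ge F\,2^{C_0\rho^k},\tag{2}$$
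where $C_0$ is a sufficiently large constant.

Let $r$ be the largest power of two with $2kwr\le\delta P$. Let $x$ be the largest power of two with $2(g+1)x\rho^{k-1}\le F$. By (2), both are positive integers, and
$$r=\Omega(P),\qquad h\le\delta P,\qquad x\ge\max\{1/\delta,\ h+k+\log r\}.\tag{3}$$
Put $\ell_j=x\rho^{j-1}$ for $1\le j\le k$. Put $L_i=\hat F\delta^{-i}$, where $\hat F$ is the power of two in $[F,2F)$. Every $\ell_j$ divides every $L_i$.

*Fork-join* dags are built from single *plain* nodes by series and parallel composition. A parallel composition of two dags adds one fork and one join. To *append* a dag $D$ to a plain node $u$ is to replace $u$ by the series composition of $u$ and $D$.

**Gadgets.** The gadget $H(\ell,L)$ is built in three layers.

- A *block* is a balanced parallel composition of $w$ chains, each with $L/\ell$ plain nodes.
- A *lane* is a series composition of $\ell$ blocks.
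- The gadget is a balanced parallel composition of $r$ lanes, followed by one plain node, its *exit*.

A path through the gadget has $L+1$ plain nodes and $g\ell+\log r$ forks. The next lemma says that a gadget makes little progress without $\Omega(r\ell)$ synchronizations.

**Lemma 3.9.** *Let $\ell\ge1/\delta$ and $0\le s\le kL$. Suppose that all nodes of a copy of $H(\ell,L)$ are executed after step $\theta$, and that at most $\delta r\ell$ synchronizations occur in $(\theta,s]$. Then its exit is executed no earlier than step $s+(1-3\delta)L$.*

**The construction.** We build dags $G_0,G_1,\dots$ by a sequence of *moves*, grouped into *eras*. Each dag has a set of *tips*, which are plain nodes whose proper descendants are all joins. Tips have distinct integer *ranks*. An era starts with a single tip, of rank $h$, and $G_0$ consists of just such a tip.

Move $i$ builds $G_i$ from $G_{i-1}$ as follows.

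1. Let $D_0$ be a parallel composition of the gadgets $H_j=H(\ell_j,L_i)$, for $1\le j\le k$. Let $D_{b+1}$ be the parallel composition of $D_b$ with a chain of $L_i$ plain nodes. The last node of this chain is a *candidate* of rank $b$.

2. If the least rank of a tip is $b$, append $D_b$ to that tip.

3. To every other tip, append a chain of $L_i$ plain nodes. Its last node is a candidate with the rank of that tip.

The move ends with the choice of an index $j\in\{1,\dots,k\}$, to be specified below.

- If $j\ge2$, the exit of $H_{j-1}$ becomes the only tip. The era ends, and we say that it has *size* $\ell_{j-1}$.
- If $j=1$, the candidates become the tips. If there is only one, and its rank is 0, the era ends and has size $\ell_1$.

When an era ends, its remaining tip receives rank $h$. We start another era if the sizes so far sum to at most $F/(2(g+1))$, and otherwise we stop.

The ranks act as a binary counter, since passing from tips to candidates lowers $\sum2^{\mathrm{rank}}$ by one. Every move therefore has between 1 and $h$ candidates. An era has at most $\rho-1$ moves, and exactly that many if all its indices are 1.

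**Lemma 3.10.** *For any choice of indices, there are at most $3\rho^k$ moves. Each $G_i$ with $i\ge1$ is a fork-join dag in $\mathcal G(F,T)$, with $T_1\le12\delta PL_i$ and $T_\infty\le(1+5\delta)L_i$.*

Now fix an online scheduler that is $c$-efficient on the fork-join dags of $\mathcal G(F,T)$. Run it on all the $G_i$ with the same random bits. Let $\theta_i$ be the first step at which it executes a tip of $G_i$. All later additions lie below these tips, so
$$\text{the executions on }G_i,G_{i+1},\dots\text{ coincide up to and including step }\theta_i.\tag{4}$$

In the execution on $G_i$, let $t_0$ be the first step that executes a candidate, and let $t_j$ be the step that executes the exit of $H_j$. Let $Y_j$ be the number of synchronizations in $(\theta_{i-1},t_{j-1}]$.

There is not enough time to run the chains and the $k$ gadgets one after another. The scheduler must therefore pay for some gadget before the next coarser part has ended.

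**Lemma 3.11.** *For every move there is an index $j$ with $E[Y_j]\ge\delta^2r\ell_j$.*

**Theorem 3.12.** *Let $c<k+1$, and let $\rho\ge2$ be a power of two satisfying (2). Consider any randomized online scheduler that is $c$-efficient on the fork-join dags of $\mathcal G(F,T)$. On one of these dags, its expected number of synchronizations is $\Omega(PF\rho)$.*

*Proof.* At each move, choose the index $j$ given by Lemma 3.11. The choice depends only on expectations, so the final dag does not depend on the random bits.

By the choice of the new tips, $\theta_i=t_{j-1}$. By (4), the execution on the final dag has at least $\delta^2r\ell_j$ synchronizations in $(\theta_{i-1},\theta_i]$, in expectation. These intervals are disjoint.

An era that ends with $j\ge2$ contributes at least $\delta^2r\rho\,\ell_{j-1}$. Any other era contributes at least $\delta^2r(\rho-1)\ell_1$. In both cases, this is at least $\delta^2r\rho/2$ times the size of the era. The sizes sum to more than $F/(2(g+1))$, and $r=\Omega(P)$. ∎

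**Corollary 3.13.** *Let $k<c<k+1$ for an integer $k\ge1$, and let $P\ge2$. There is a constant $C$ for which the following hold.*

1. *If $CF\le T<\infty$, $P\ge C\log\Lambda$ and $F\ge C\Lambda^{1-1/k}\log(P\Lambda)$, then*
$$S_c(P,F,T)=\Theta\big(PF\Lambda^{1/k}\big).$$

2. *If $k\ge2$, $P\ge C\log F$ and $F\ge C\log P$, then*
$$\Omega\Big(PF\Big(\frac F{\log(PF)}\Big)^{\frac1{k-1}}\Big)\le S_c(P,F,\infty)\le O\Big(PF\Big(\frac F{\log F}\Big)^{\frac1{k-1}}\Big).$$

3. *If $k=1$, $P\ge C$ and $F\ge C\log P$, then $S_c(P,F,\infty)\ge2^{\Omega(\min\{P,F\})}$.*

*Proof.* The upper bounds are Theorem 3.8. For the lower bounds, apply Theorem 3.12 with the largest power of two $\rho$ that satisfies, respectively,
$$C_0\rho^k\le\log(T/F),\qquad C_0\rho^{k-1}\log(PF)\le F,\qquad C_0\log\rho\le\min\{P,F/2\}.$$
For large $C$, the hypotheses of each case give $\rho\ge2$ and (2). ∎

## 4 Comparison with Low Cost Work Stealing

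When $F=\Theta(T_\infty)$, as in the regular dags of [10], Theorem 3.4 gives the same bound as Low Cost Work Stealing. The bounds separate when strands are long. For instance, a balanced recursion with $n$ leaves, each a strand of $B\ge\log n$ instructions, has $F=\Theta(\log n)$ and $T_\infty=\Theta(B)$. The bound falls from $O(PB)$ to $O(P\log n\,\log(2+B/\log n))$.

One might suspect that only failed steal attempts are being saved. The following example shows that useful transfers must also be declined. A scheduler is *greedy* if it never leaves a processor idle while a ready node waits.

**Proposition 4.1.** *Let $P\ge8$, and let $h$ be an integer with $\log\log P\le h\le P/2-1$. There is a dag with $T_\infty=\Theta(2^h)$ and $F\le h+\log P$ on which every greedy scheduler uses $\Omega(PT_\infty)$ synchronizations.*

*Proof.* Number the nodes of a complete binary tree of height $h$ in preorder. Subdivide its edges so that node $i$ has depth $i$, where the root has depth 1. Make each leaf the root of a complete binary tree with $p$ leaves, where $p$ is the largest power of two not exceeding $P/4$. Connect all the resulting leaves to a sink.

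The subdivided tree has at most $h+1$ nodes at any depth. The attached trees start at distinct depths, so together they have fewer than $2p$ nodes at any depth. Every depth thus has at most $P$ nodes, and a greedy scheduler executes each node at the step equal to its depth.

Both children of a fork are then executed at the next step, so one of their processors must synchronize at that step. These synchronizations are distinct, and there are $2^hp-1=\Omega(PT_\infty)$ forks. ∎

On the same dag, Patient Work Stealing uses $O(P\log(PT_\infty)\log T_\infty)$ synchronizations in expectation.

## 5 Conclusion

A slow backoff reduces the synchronization of Low Cost Work Stealing from $O(PT_\infty)$ to $O(PF\log(2+T_\infty/F))$. In the range of Corollary 3.13, this is optimal for span coefficients strictly between 1 and 2. A coefficient strictly between $k$ and $k+1$ replaces the logarithm by its $k$-th root, and no constant coefficient removes it.

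Three questions remain open. We do not know whether the bounds for $k\ge2$ can be attained by a decentralized scheduler. We have not determined the optimum at integer values of $c$. Finally, the span-independent bounds match up to constants only when $P$ is at most polynomial in $F$.

## References

[1] U. A. Acar, A. Charguéraud and M. Rainey. Scheduling parallel programs by work stealing with private deques. *PPoPP*, 2013.

[2] N. S. Arora, R. D. Blumofe and C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. *Theory of Computing Systems* 34(2), 2001.

[3] H. Attiya, R. Guerraoui, D. Hendler, P. Kuznetsov, M. M. Michael and M. Vechev. Laws of order: expensive synchronization in concurrent algorithms cannot be eliminated. *POPL*, 2011.

[4] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46(5), 1999.

[5] M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica* 50(4), 2008.

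[6] R. Custódio, H. Paulino and G. Rito. Efficient synchronization-light work stealing. *SPAA*, 2023.

[7] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45(9), 1966.

[8] Y. Gu, Z. Napier and Y. Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994.

[9] C. E. Leiserson, T. B. Schardl and W. Suksompong. Upper bounds on number of steals in rooted trees. *Theory of Computing Systems* 58(2), 2016.

[10] G. Rito and H. Paulino. Scheduling computations with provably low synchronization overheads. arXiv:1810.10615.

[11] M. Wimmer and J. L. Träff. Work-stealing for mixed-mode parallelism by deterministic team-building. arXiv:1012.5030.

[12] I-C. Wu and H. T. Kung. Communication complexity for parallel divide-and-conquer. *FOCS*, 1991.

## Appendix: Proofs

**Proof of Lemma 3.1.** Fix a power of two $\Phi$. Consider the maximal paths from the root of the dag on which every node is preceded by at most $\Phi$ forks. There are at most $2^\Phi$ of them. Fix one, $\pi$.

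Call $t$ a *$\pi$-step* if, at the start of its steal phase, some deque holds a node whose enabling path is a prefix of $\pi$. There is at most one such node. Let $n_t\le P$ be the number of attempts at this step. Let $X_t$ indicate that at least one of them targets that deque.

Whether $t$ is a $\pi$-step, and the value of $n_t$, are determined before the victims are drawn. Conditionally on the past, $\Pr[X_t=1]\ge1-e^{-n_t/P}\ge n_t/(2P)$, and hence
$$E[e^{-X_t}]\le1-(1-e^{-1})\frac{n_t}{2P}\le e^{-n_t/(4P)}.$$
Therefore $\exp\sum(n_t/(4P)-X_t)$, with the sum taken over the $\pi$-steps so far, is a nonnegative supermartingale.

If $X_t=1$, the topmost node of the deque is stolen at step $t$ if it was public, and exposed otherwise. By Lemma 1.1, this node was pushed by one of the first $\Phi$ forks of $\pi$. Each node is exposed at most once and stolen at most once, so $\sum X_t\le2\Phi$. It follows that $E[\exp\sum n_t/(4P)]\le e^{2\Phi}$.

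One of the paths $\pi$ is a prefix of the enabling path of the sink. For that path, every waiting step of stage $\Phi$ is a $\pi$-step. Summing over all $\pi$ gives $E[e^{A_\Phi/(4P)}]\le e^{3\Phi}$. By Markov's inequality, for $z\ge16$,
$$\Pr[Z>z]\le\sum_{\Phi=1,2,4,\dots}e^{\Phi(3-z/4)}\le2e^{3-z/4}.$$
This tail bound implies the lemma. ∎

**Proof of Lemma 3.2.** Fix a stage $\Phi$. Suppose it has $M$ steps, $R$ running steps and $W$ non-idle processor-steps. Put $\gamma=\varepsilon^2/\Phi$. A processor makes its attempts when its counter *idle* reaches the values $i_1=1$ and $i_{n+1}=i_n+\lceil\gamma i_n\rceil$.

Consider a processor $p$ that makes $n_p$ attempts in the waiting steps of the stage. Divide its idle waiting steps into *runs*, starting a new run at each attempt and at its first idle step in each waiting interval. There are at most $n_p+\Phi$ runs.

We track $y=\mathit{idle}+2/\gamma$. A run covers consecutive counter values within some $[i_n,i_{n+1})$, so its length is at most $\gamma i_n+1$. Just before the run, $\gamma y\ge\gamma(i_n-1)+2\ge\gamma i_n+1$. Each run thus multiplies $y$ by at most $1+\gamma$, while each running step adds at most 1. The number of idle steps of $p$ in the stage is therefore at most
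$$(R+2/\gamma)(1+\gamma)^{n_p+\Phi}.$$

Since $\sum_pn_p\le ZP\Phi$, at least $(1-\varepsilon)P$ processors have $n_p\le Z\Phi/\varepsilon$. One of them has at most $W/((1-\varepsilon)P)$ non-idle steps. Hence
$$M\le\frac W{(1-\varepsilon)P}+\Big(R+\frac{2\Phi}{\varepsilon^2}\Big)e^{\varepsilon Z+\varepsilon^2}.$$
A non-idle processor executes a node at the next step, so the values $W$ sum to at most $T_1$. The values $R$ sum to at most $T_\infty$, and the values $\Phi$ to at most $4F$. Adding the final step completes the proof. ∎

**Proof of Lemma 3.3.** Fix a stage $\Phi$ and a processor, and keep the notation of the previous proof. All but at most $\Phi+1$ of its attempts in running steps are followed by another attempt in the same running interval. Suppose there are $n$ of these.

The $n$ corresponding gaps are disjoint and consist of running steps. The differences $i_{j+1}-i_j$ are nondecreasing, so $i_{n+1}-1\le T_\infty$. Moreover, $i_\Phi\ge\Phi$ and $i_{j+1}\ge(1+\gamma)i_j$. Hence
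$$n\le\Phi+\frac2\gamma\ln\Big(2+\frac{T_\infty}\Phi\Big).$$
Now sum over processors and stages, using $\log(2+T_\infty/\Phi)\le\log(2+T_\infty/F)+\log(2F/\Phi)$ and $\sum_\Phi\Phi\log(2F/\Phi)=O(F)$. ∎

**Proof of Lemma 3.5.** Let $z$ be a node of level less than $\mu_s+y$ executed at step $s'$. At each step of $[s,s']$, exactly one node on the enabling path of $z$ is ready, and its level lies in $[\mu_s,\mu_s+y)$. After part 1 of the step, there are three cases.

*The node is assigned.* This happens at most $T_\infty$ times, and a step advances the clock by at most 1.

*The node is in the pool.* Then no processor is idle, and the clock does not advance.

*The node is in a deque.* The pushed nodes of the path have distinct levels, so these steps form at most $y$ intervals. By Lemma 1.1, a round at such a step moves to the pool a node pushed by a fork of the path. These nodes have distinct levels in $[\mu_s,\mu_s+y)$, so there are at most $y$ such rounds.

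Deleting the steps with rounds leaves at most $2y$ intervals. In each, the clock advances by less than $\tau$, since otherwise its last step with an idle processor would have a round. The third case thus contributes at most $2y\tau+y$.

Finally, consider the eager version with $y\le x$. In the third case, the topmost node of the deque has level less than $\mu_t+x$. No processor is then idle, so only the first case contributes. ∎

**Proof of Lemma 3.6.** Let $I$ be the final value of the clock, so that the execution time is $T_1/P+I$. Let $m$ be the last epoch. If $m=0$, Lemma 3.5 with $s=1$, $y=N$ and $\tau=1$ gives $I\le T_\infty+3N$.

Suppose $m\ge1$, so that $I\ge K^mN$. Let $s_1$ be the first step of epoch $m-1$. At the start of this step, the clock is at most $K^{m-1}N+1\le2I/K$.

Put $y_i=\min\{x\rho^{i-1},N\}$. Let *segment* $i$ run from $s_i$ to the last step that executes a node of level less than $\mu_{s_i}+y_i$, and let $s_{i+1}$ be the following step. Since $y_k=N$, the execution ends within $k$ segments.

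We claim that $\tau_t\le I/(Ky_i)$ in segment $i$, except possibly in the first segment of the eager version. In epoch 0, this holds because $1\le I/(KN)$. In a later epoch it suffices to show that $\nu_t\ge y_i$. For $i=1$, the timed version has $\nu_t\ge x=y_1$. For $i\ge2$, step $t$ lies in epoch $m-1$ or $m$, so
$$\Delta_t\ge\mu_{s_i}-\mu_{s_1}\ge y_{i-1},$$
and $\nu_t\ge\rho y_{i-1}\ge y_i$.

By Lemma 3.5, every segment advances the clock by at most $T_\infty+2I/K+N$. For the exceptional segment we use the last sentence of that lemma. Since $N\le I/K$,
$$I\le kT_\infty+(3k+2)I/K.$$
The choice of $K$ gives $I\le cT_\infty$. Finally, $K^mN\le cT_\infty$ bounds the number of epochs. ∎

**Proof of Lemma 3.7.** A round exposes at most $P$ nodes, and each is taken from the pool once. It thus accounts for $O(P)$ synchronizations.

Epoch 0 has $O(F)$ rounds. In epoch $m\ge1$, the clock values at the ends of steps lie in an interval of length at most $K^{m+1}N$. The epoch therefore has at most $1+K^2\max_t\nu_t$ rounds, and none if this maximum is 0.

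Each increase of $\mu$ affects $\Delta$ in at most two epochs, so the maxima of $\Delta_t$ over the epochs sum to at most $2F$. There are thus $O(\rho F+x\Lambda)$ rounds in the timed version, and $O(\rho F)$ in the eager version.

It remains to count the direct steals of the eager version. Group the steps by the value $j=\lfloor\mu_t/x\rfloor$. There are at most $F+1$ groups.

At the start of group $j$, all ready nodes have level at least $jx$. At most $P$ of them are assigned. At most $P$ are in the pool, since rounds occur only when it is empty. The nodes in any one deque have distinct levels. Hence
$$\sum_{v\text{ ready}}2^{-f(v)}\le4P\,2^{-jx}.$$
A node stolen in this group has level less than $(j+2)x$. It is either one of these nodes $v$, or a pushed descendant of one in the enabling tree. For $d\ge1$, a node $v$ has at most $2^{d-1}$ pushed descendants at level $f(v)+d$. It therefore accounts for at most $2^{(j+2)x-f(v)}$ steals, and the group has at most $4P\cdot4^x$ steals in total. ∎

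**Proof of Lemma 3.9.** Put $b=wL/(2\ell)$, so that a block has at least $2b$ nodes. Call a block *fast* if it is executed within $b$ consecutive steps, and *slow* otherwise.

Consider a fast block completed by time $s$, and let $p$ be the processor that executes its first node. At least $b$ of its nodes are executed by other processors. Let $u$ be one of them, executed by $q\ne p$.

The enabling path of $u$ passes through the first node of the block. After that node, it has an edge from a node not executed by $q$ to a node executed by $q$. Hence $q$ synchronizes after the block starts, and no later than the step at which it executes $u$. Charge $u$ to this synchronization, which lies in $(\theta,s]$.

A synchronization of $q$ at step $t$ is charged only by nodes that $q$ executes in $[t,t+b)$, and so by at most $b$ nodes. Thus at most $\delta r\ell$ fast blocks are completed by time $s$, and some lane contains at most $\delta\ell$ of them.

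The blocks of this lane are executed during disjoint intervals. By time $s$, the lane has completed at most $s/b\le2k\ell/w\le\delta\ell$ slow blocks. At most one further block has been started, and $1\le\delta\ell$. So at least $(1-3\delta)\ell$ of its blocks start after time $s$. Each takes at least $L/\ell$ steps, and all of them precede the exit. ∎

**Proof of Lemma 3.10.** Appending preserves the fork-join structure. Candidates and exits are followed only by joins, so they are valid tips.

*Number of moves.* Each era has size at least $x$, and the maximality of $x$ gives $F/(2(g+1)x)<2\rho^{k-1}$. There are thus at most $3\rho^{k-1}$ eras, and at most $3\rho^k$ moves.

*Fork-span.* Consider an era, and suppose that every path to its first tip has at most $\varphi$ forks. By induction on the moves, a tip or candidate of rank $b$ is preceded by at most $\varphi+h-b$ forks on any path. Each copy of $D_0$ is then preceded by at most $\varphi+h$ forks. By (3), a path through a gadget $H_j$ of this era has, before any later era is added, at most
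$$\varphi+h+k+\log r+g\ell_j\le\varphi+(g+1)\ell_j$$
forks. Also $h\le\ell_1$. Each era therefore increases $\varphi$ by at most $g+1$ times its size. The stopping rule gives $\varphi\le F/2$ at the start of every era. Since $(g+1)\ell_k\le F/2$, the fork-span never exceeds $F$.

*Work.* Move $i$ adds at most $hL_i+k(wrL_i+1)\le2\delta PL_i$ plain nodes. Moreover, $\sum_{i'\le i}L_{i'}\le(1+2\delta)L_i$. So $G_i$ has at most $4\delta PL_i$ plain nodes. A fork-join dag has fewer parallel compositions than plain nodes, which gives $T_1\le12\delta PL_i$.

*Span.* No path contains two tips of the same dag, so move $i'$ adds at most $L_{i'}+1$ plain nodes to any path. A path of $G_i$ thus has at most $1+i+(1+2\delta)L_i\le(1+3\delta)L_i$ plain nodes. A root-to-sink path has equally many forks and joins, and so at most $2F\le2\delta L_i$ other nodes. Hence
$$T_\infty\le(1+5\delta)L_i\le6F\delta^{-3\rho^k}\le T,$$
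where the last inequality follows from (2). ∎

**Proof of Lemma 3.11.** Consider move $i$, and suppose that $E[Y_j]<\delta^2r\ell_j$ for every $j$. By Markov's inequality, with probability at least $1-k\delta$ we have $Y_j\le\delta r\ell_j$ for all $j$. On this event, we show by induction that
$$t_j\ge(j+1)(1-3\delta)L_i\qquad(0\le j\le k).$$

Every candidate ends a chain of $L_i$ nodes, so $t_0\ge L_i$. For $j\ge1$, put $s=j(1-3\delta)L_i$. Then $s\le kL_i$, and $s\le t_{j-1}$ by induction. Hence at most $Y_j$ synchronizations occur in $(\theta_{i-1},s]$. All nodes of $H_j$ are executed after step $\theta_{i-1}$, so Lemma 3.9 gives $t_j\ge s+(1-3\delta)L_i$.

The expected execution time on $G_i$ is therefore at least $(1-k\delta)(1-3\delta)(k+1)L_i$. On the other hand, Lemma 3.10, the inequality $F\le\delta L_i$ and $c$-efficiency bound it by $(13a\delta+c(1+5\delta))L_i$. This contradicts (1). ∎
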